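# Unfiltered Critical Sampling of Multiband Time-vertex Graph Signals at Every Admissible Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable sampling of a jointly bandlimited time-vertex graph signal (TVGS) requires a minimum sampling rate on every subset of vertices. The minimum total rate has been reached by sampling the outputs of ideal bandpass filters. In this paper, we sample the signal itself. For spectra with finitely many bounded bands, we prove that every vector of vertex rates obeying the lower bounds is attained exactly, including the vectors on the boundary. At the minimum total rate, the samples can be chosen stable and free of redundancy. The result holds in continuous and discrete time, with no arithmetic assumption on the bands or the rates. It extends to multichannel signals whose spectral subspace is piecewise Lipschitz in frequency and vanishes outside a bounded set. In that setting, a singular-value condition decides which boundary points are attained. The proof gives existence, without explicit stability constants.

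**Highlights**

- We determine all rate vectors of stable unfiltered sampling for jointly bandlimited TVGS with finitely many bands.
- Every admissible allocation of the critical rate is realized by a Riesz basis of point evaluations.
- For piecewise Lipschitz multichannel models, we determine the sampling and interpolation regions together with their boundaries.

## 1. Introduction

A time-vertex graph signal assigns a function of time to each vertex of a graph [2, 3]. Time may be continuous (CTVGS), discrete and infinite (DTVGS), or finite (FTVGS). The signal is jointly bandlimited (JBL) when each graph frequency occupies a prescribed set of temporal frequencies. Sensors differ in cost and speed, so one would like to know how the sampling work can be divided among them.

Sheng, Feng, Yu, Ji and Hu [1] gave a lower bound on the sampling density of each subset of vertices. They derived it from the conditions of Venkataramani and Bresler [5] for multiple-input multiple-output (MIMO) sampling, which extend Landau's theorem [4]. In particular, the total rate is at least the joint bandwidth $B$. Theorems 2 and 4 of [1] reach the rate $B$ by a multi-band scheme. That scheme records values of bandpass-filtered copies of the signal, while the lower bounds concern values of the signal itself. It also produces only vertex rates that are sums of subband widths.

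Unfiltered sampling is well understood for a single vertex. Kozma and Nitzan [8] proved that every finite union of intervals has a Riesz basis of exponentials. Later work constructs bases compatible with partitions, restricted supports or translated unions [9, 10, 11]. For several channels, rank criteria decide whether a given periodic pattern is stable [6, 7]. Periodic patterns have commensurable rates, so they cannot realize a general allocation of the critical rate. To our knowledge, it was not known whether all such allocations can be realized.

The main contributions of this paper are as follows.

- For JBL signals with finitely many bounded bands, the lower bounds of [1] are sufficient, with no filters and no excess rate (Corollary 1). Each admissible allocation of the rate $B$ is attained by a set that is both stable and interpolating. In every time interval, the number of samples at each vertex is within a constant of its nominal value.
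- For piecewise Lipschitz multichannel models of bounded spectrum, we characterize the rate vectors of stable sets, of interpolating sets, and of sets with both properties (Theorems 1–3).

Some restriction on the spectrum is unavoidable, because there is a bounded measurable set with no Riesz basis of exponentials [12].

The proof uses several known ideas. The scalar step is a locally uniform version of the argument in [8]. We rescale the vertices as in Barthe [17], and use Lyons's exterior-algebra treatment of determinantal measures [13]. The martingale property of conditional kernels is found in [13, 14]. Test functions of small variance come from the work of Ghosh and Peres on rigidity [15, 16]. The new step is an adaptive elimination of sampling positions that works at all frequencies at once. It leaves a few nearly independent time windows, in which samples can be moved between vertices.

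Sections 2 and 3 give the models and the problem. Sections 4, 5 and 6 treat CTVGS, DTVGS and FTVGS. Section 7 contains examples and Section 8 concludes. Two proofs are placed in the appendices. Table 1 lists the notation.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $V$, $N$ | the vertex set and its size |
| $e(t)$, $\mathbb T$ | $e^{2\pi it}$ and $\mathbb R/\mathbb Z$ |
| $W(f)$, $P(f)$ | the spectral subspace and its orthogonal projection |
| $\pi_A$ | the projection onto the coordinates in $A$ |
| $\rho$, $B$ | the rank function and the joint bandwidth |
| $S$, $R_S$ | a sampling set and its sampling operator |
| $d$, $d(A)$ | a rate vector and $\sum_{v\in A}d_v$ |

## 2. Models

### 2.1. Continuous time-vertex graph signals

Let the columns $\mathbf u_1,\dots,\mathbf u_N$ of $\mathbf U_{\mathcal G}$ be a graph Fourier basis of $\mathbb C^V$. For $X\in L^2(V\times\mathbb R)$, put $\hat X(f)=\int X(\cdot,t)e(-ft)\,dt$. As in [1], let each $\mathcal F_i$ be a finite union of bounded intervals, and put $\mathcal I_f=\{i:f\in\mathcal F_i\}$. The signal is JBL when, for almost every $f$,

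$$\hat X(f)\in\operatorname{span}\{\mathbf u_i:i\in\mathcal I_f\}. \tag{1}$$

We work with a larger class of models.

**Definition 1.** A *field* on $V$ is a measurable family of subspaces $W(f)\subseteq\mathbb C^V$, equal to $\{0\}$ outside a bounded set. Its signal space is $\mathcal{BL}(W)=\{X:\hat X(f)\in W(f)\text{ a.e.}\}$. The field is *piecewise Lipschitz* if $P(f)$ is Lipschitz on each interval complementary to a finite set of breakpoints.

The field in (1) is piecewise constant. Another example is the output space of a MIMO system with multiband inputs and a piecewise Lipschitz transfer matrix, provided the matrix of active columns is uniformly bounded below.

### 2.2. Discrete time-vertex graph sequences

For $X\in\ell^2(V\times\mathbb Z)$, put $\hat X(f)=\sum_nX(\cdot,n)e(-fn)$ for $f\in\mathbb T$. Fields and their signal spaces are defined as above, with $\mathbb T$ in place of $\mathbb R$. For a single vertex, we identify a field with the set $E\subseteq\mathbb T$ on which it is nonzero.

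### 2.3. Finite time-vertex graph sequences

For $X\in\mathbb C^{N\times T}$, let $\hat X$ be the row-wise discrete Fourier transform. The signal is JBL when (1) holds at each of the $T$ frequencies.

## 3. Problem Formulation

A sampling set is $S=\bigcup_v\{v\}\times S_v$, where $S_v$ is a set of instants. In continuous time we assume that each $S_v$ has a bounded number of points per unit interval. Then the operator

$$R_S:\mathcal{BL}(W)\to\ell^2(S),\qquad R_SX=X|_S,$$

is bounded, by the Plancherel–Pólya inequality [21].

**Definition 2.** The set $S$ is *stable*, with lower bound $c>0$, if $\|R_SX\|\ge c\|X\|$ for all $X\in\mathcal{BL}(W)$. It is *interpolating* if $R_S$ is onto. It is *exact* if it has both properties.

Thus $S$ is exact when its point evaluations form a Riesz basis.

**Definition 3.** The set $S$ has *rate vector* $d$ if $|S_v\cap[-t,t]|/2t\to d_v$ for every $v$. It is *balanced* if $|S_v\cap I|-d_v|I|$ is bounded over all $v$ and all bounded intervals $I$.

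The density $D(\mathcal S_\Theta)$ of [1] equals $d(\Theta)/N$.

A balanced set of instants can be split into finitely many balanced sets with any prescribed rates adding up to its own. To split off a fraction $s$, enumerate its points in order and keep the $n$th when $\lfloor(n+1)s\rfloor>\lfloor ns\rfloor$.

**Definition 4.** Put $\rho(A)=\int\dim\pi_AW(f)\,df$ and $B=\rho(V)$. A set $A\subseteq V$ is *regular* if there is $\sigma>0$ such that, for almost every $f$, all nonzero singular values of $\pi_A|_{W(f)}$ are at least $\sigma$. Equivalently, $\pi_A\mathcal{BL}(W)$ is closed.

The function $\rho$ is monotone and submodular. For a vector $d\ge0$, consider the following conditions.

**(S)** For every $\Theta\subseteq V$, we have $d(\Theta)\ge B-\rho(\Theta^c)$, strictly unless $\Theta^c$ is regular.

**(I)** For every $A\subseteq V$, we have $d(A)\le\rho(A)$, strictly unless $A$ is regular.

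They are equivalent when $d(V)=B$. Our goal is to show that they describe the attainable rates exactly.

## 4. Critical Sampling and Reconstruction of CTVGS

### 4.1. Critical sampling of CTVGS

The necessary conditions are essentially those of [5]. For completeness we include a proof, using a trace argument in the style of [18].

**Theorem 1.** *Let $W$ be a field and let $S$ have rate vector $d$. If $S$ is stable, then (S) holds. If $S$ is interpolating, then (I) holds.*

*Proof.* Let $k_x\in\mathcal{BL}(W)$ represent evaluation at $x=(v,t)$. Then $\sum_v\|k_{(v,t)}\|^2=B$. In either case $(k_s)_{s\in S}$ is a frame for its closed span. Let $(\tilde k_s)$ be its canonical dual, and put $F(x,s)=\langle k_x,\tilde k_s\rangle\langle k_s,k_x\rangle$. Then

$$\sum_sF(x,s)\le\|k_x\|^2,\qquad \int_{V\times\mathbb R}F(x,s)\,dx=\langle k_s,\tilde k_s\rangle\le1 .$$

The first inequality is an equality for stable sets, and the second for interpolating sets.

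The function $\langle k_s,k_x\rangle$ is a bandlimited $L^2$ function of the time difference. By Cauchy–Schwarz and Plancherel–Pólya, the sum and the integral of $|F|$ are uniformly bounded and have uniformly small tails. Integrate the first relation over $V\times[-t,t]$, and sum the second over the samples in that set. The left sides differ by $o(t)$. Hence $d(V)\ge B$ for stable sets and $d(V)\le B$ for interpolating sets.

Now fix $A$. Let $W_\epsilon(f)\subseteq W(f)$ be the spectral subspace of $P(f)\pi_AP(f)$ for $[0,\epsilon^2]$. Its bandwidth $B_\epsilon$ is at least $B-\rho(A)$, strictly if $A$ is not regular. On $\mathcal{BL}(W_\epsilon)$, sampling at the vertices of $A$ has norm $O(\epsilon)$.

Take $\epsilon$ small. If $S$ is stable, its part on $A^c$ is stable for $W_\epsilon$, so $d(A^c)\ge B_\epsilon$. If $S$ is interpolating, its part on $A$ is interpolating for $W\ominus W_\epsilon$, since surjectivity survives small perturbations. So $d(A)\le B-B_\epsilon$. ∎

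Our main result is the converse.

**Theorem 2.** *Let $W$ be a piecewise Lipschitz field and let $d\in[0,\infty)^V$.*

1. *There is a stable set with rate vector $d$ if and only if (S) holds.*
2. *There is an interpolating set with rate vector $d$ if and only if (I) holds.*
3. *There is an exact set with rate vector $d$ if and only if (S) holds and $d(V)=B$.*

*These sets can be chosen balanced, with $S_v=\emptyset$ whenever $d_v=0$. The set in part 1 can be chosen to contain a balanced exact set.*

The proof is given in Section 4.2. For a JBL space, $W$ takes finitely many values, so every set of vertices is regular. This gives the following corollaries.

**Corollary 1.** *For the JBL space (1), a vector $d\ge0$ is the rate vector of a stable set if and only if*

$$d(\Theta)\ge B-\int\operatorname{rank}\mathbf U_{\mathcal G}(\Theta^c,\mathcal I_f)\,df\qquad\text{for all }\Theta\subseteq V.$$

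*Every such $d$ with $d(V)=B$ is the rate vector of a balanced exact set.*

**Corollary 2.** *For the JBL space (1), there is an exact set supported on the vertices of $A$ if and only if $\rho(A)=B$. The least value of $\max_vd_v$ over the rate vectors of stable sets is*

$$\max_{\Theta\ne\emptyset}\frac{B-\rho(\Theta^c)}{|\Theta|},$$

*and an exact set attains it.*

*Proof.* If $\rho(A)<B$, a nonzero signal vanishes on $A$. If $\rho(A)=B$, apply Theorem 2(1) to $d=B\mathbf 1_A$. For the second claim, apply it to the smallest constant vector satisfying (S). ∎

In particular, the full-rank set of $B_{\mathcal G}=|\bigcup_f\mathcal I_f|$ vertices selected in [1] carries an exact set of unfiltered samples.

### 4.2. Window sampling scheme for CTVGS

#### 4.2.1. Sampling

*Proof of Theorem 2.* Necessity is Theorem 1. For sufficiency, choose $f_s\ge\max_vd_v$ so that $W$ vanishes outside $(-f_s/2,f_s/2)$. The map $X\mapsto f_s^{-1/2}X(\cdot,n/f_s)$ is unitary onto the discrete signal space of the field $W(f_s\,\cdot)$. It divides rates and ranks by $f_s$ and preserves regularity. Theorem 3 below therefore supplies the sets, all on the common clock $f_s^{-1}\mathbb Z$. ∎

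#### 4.2.2. Recovery

For an exact set, the signals $\phi_s=R_S^{-1}\delta_s$ form a Riesz basis, and $X=\sum_{s\in S}X(s)\phi_s$. If the lower bound is $c$, a sample error of norm $\epsilon$ causes a reconstruction error of at most $\epsilon/c$.

## 5. Critical Sampling and Reconstruction of DTVGS

### 5.1. Critical sampling of DTVGS

**Theorem 3.** *All statements of Theorem 2 hold in discrete time, for piecewise Lipschitz fields on $\mathbb T$ and $d\in[0,1]^V$.*

Necessity follows from Theorem 1 by regarding $W$ as a field supported on $[0,1)$. Sufficiency is proved next.

### 5.2. Window sampling scheme for DTVGS

#### 5.2.1. Sampling

For $A\subseteq V$, let $W|_A=\pi_AW$, a field on $A$. Let $W/A=W\cap\ker\pi_A$, a field on $A^c$.

**Lemma 1.** *Let $A$ be regular with constant $\sigma$. The union of an exact set for $W|_A$ and an exact set for $W/A$ is exact for $W$. It has a lower bound depending only on $\sigma$ and their lower bounds. If $W$ is piecewise Lipschitz, so are $W|_A$ and $W/A$.*

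*Proof.* The map $\pi_A$ sends $\mathcal{BL}(W)\ominus\mathcal{BL}(W/A)$ onto $\mathcal{BL}(W|_A)$, with lower bound $\sigma$. So the sampling operator is block triangular. Its diagonal blocks are invertible and its off-diagonal block has norm at most one.

The projections onto $W|_A$ and $W\ominus(W/A)$ are the spectral projections of $\pi_AP\pi_A$ and $P\pi_AP$ for $[\sigma^2,1]$. They are resolvent integrals over a fixed contour, hence piecewise Lipschitz. ∎

**Lemma 2.** *Let $W(\theta)=\Delta(\theta)Z(\theta)$ be a field on $\{1,\dots,n\}$, where $\Delta(\theta)$ is diagonal unitary and $Z(\theta)$ belongs to a finite family $\mathcal Z$ of subspaces. Put*

$$E_i=\{\theta:\dim\pi_{\{1,\dots,i\}}Z(\theta)>\dim\pi_{\{1,\dots,i-1\}}Z(\theta)\}.$$

*If each $S_i$ is exact for $E_i$ with lower bound $c$, then $\bigcup_i\{i\}\times S_i$ is exact for $W$. It has a lower bound depending only on $c$ and $\mathcal Z$.*

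*Proof.* Split off the coordinates in order, using Lemma 1. The scalar field at step $i$ is $E_i$. The singular values involved do not depend on $\Delta$ and take finitely many values. ∎

We also use the polyphase decomposition. For an integer $L\ge1$, regard $X(v,t+Ln)$ as a sequence in $n$ attached to the *site* $(v,t)\in V\times\{0,\dots,L-1\}$. Its Fourier transform at $\theta\in[0,1)$ is

$$\frac1L\sum_{q=0}^{L-1}\hat X\Big(v,\frac{\theta+q}L\Big)\,e\Big(\frac{t(\theta+q)}L\Big).$$

This relabeling identifies $\mathcal{BL}(W)$ with the signal space of the field $\Delta\widetilde W$ on the sites, where

$$\widetilde W(\theta)=\bigoplus_{q=0}^{L-1}W\Big(\frac{\theta+q}L\Big)\otimes\chi_q,\qquad \chi_q(t)=\frac{e(qt/L)}{\sqrt L},\qquad \Delta(\theta)=\operatorname{diag}\big(e(\theta t/L)\big). \tag{2}$$

Let $\mathcal L$ be an infinite set of positive integers. Call $a\in\mathbb T$ *recurrent* if $La\to a$ as $L\to\infty$ in $\mathcal L$. Integer multiples of recurrent points are recurrent. By Dirichlet's theorem, any finitely many points are recurrent for a suitable $\mathcal L$.

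**Lemma 3.** *Let $E\subseteq\mathbb T$ be a finite union of arcs with recurrent endpoints. Obtain $E_L$ by moving each endpoint $a$ to $La$. For all large $L\in\mathcal L$, the set $E_L$ has a balanced exact set of rate $|E_L|$, with a lower bound independent of $L$. The set $E$ also has a balanced exact set, of rate $|E|$.*

The last sentence is due to Kozma and Nitzan [8]. The uniform statement is proved in Appendix A.

**Lemma 4.** *Let $N\ge2$ and let $W$ be piecewise Lipschitz. Suppose that $d(V)=B$, and that $d(A)<\rho(A)$ whenever $\emptyset\ne A\ne V$. Then there is a balanced exact set with rate vector $d$.*

This is the main step, and it is proved in Appendix B. For a long period $L$, we decide that all but boundedly many sites are either always or never sampled. Most of the remaining sites lie in short windows that almost decouple from everything else. Lemmas 2 and 3 handle the other sites. Finally, we vary the choice within the windows from period to period, so that the rates are exactly $d$.

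*Proof of Theorem 3.* We first prove the following claim by induction on $N$.

> If $d$ satisfies (S), there is a balanced exact set with a rate vector $b\le d$, where $b(V)=B$ and $S_v=\emptyset$ whenever $b_v=0$.

For $N=1$, use Lemma 3. For $N\ge2$, call $\Theta$ *tight* if equality holds in (S).

*Case 1: some $\Theta\ne\emptyset,V$ is tight.* Then $A=\Theta^c$ is regular. For $\Theta'\subseteq A$,

$$d(\Theta')=d(\Theta\cup\Theta')-d(\Theta)\ge\rho(A)-\rho(A\setminus\Theta').$$

Equality makes $A\setminus\Theta'$ regular for $W$, and hence for $W|_A$. So $d|_A$ satisfies (S) for $W|_A$.

The rank function of $W/A$ is $A'\mapsto\rho(A\cup A')-\rho(A)$. Its inequalities (S) are therefore those of $W$ for the subsets of $\Theta$. If $A\cup A'$ is regular for $W$, then $A'$ is regular for $W/A$, because

$$\pi_{A'}\mathcal{BL}(W/A)=\pi_{A\cup A'}\mathcal{BL}(W)\cap\ker\pi_A.$$

So $d|_\Theta$ satisfies (S) for $W/A$. Apply the induction hypothesis twice, and then Lemma 1.

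*Case 2: $V$ is the only nonempty tight set.* All $d_v$ are positive, and Lemma 4 applies.

*Case 3: no nonempty set is tight.* Put $b^0_v=\int P(f)_{vv}\,df$. Then $b^0(V)=B$ and $b^0(A)\le\rho(A)$. Equality forces all nonzero singular values of $\pi_A|_{W(f)}$ to equal one almost everywhere. So $b^0$ satisfies (S).

For small $\epsilon>0$, the vector $(d-\epsilon b^0)/(1-\epsilon)$ satisfies the non-strict inequalities in (S). Lower its coordinates in turn, as far as these inequalities permit, and call the result $b^1$. Every vertex now lies in a set that is tight for $b^1$. Unions of tight sets are tight, by submodularity, so $b^1(V)=B$.

The vector $\epsilon b^0+(1-\epsilon)b^1$ is at most $d$, has sum $B$, and satisfies (S). It falls under Case 1 or Case 2. This proves the claim.

Part 3 follows, since $d(V)=B$ forces $b=d$. For part 1, add to each $S_v$ a balanced subset of $\mathbb Z\setminus S_v$ of rate $d_v-b_v$.

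For part 2 we use duality. Let $\mathbf P$ and $\mathbf Q$ project onto $\mathcal{BL}(W)$ and $\ell^2(S)$. The condition $\|(1-\mathbf P)\mathbf Q\|<1$ says that $S$ is interpolating for $W$. It also says that $S^c$ is stable for $W^\perp$.

We have $\dim(W^\perp\cap\mathbb C^A)=|A|-\dim\pi_AW$. Moreover, $\pi_A|_W$ and $\pi_{A^c}|_{W^\perp}$ have the same singular values in $(0,1)$. Hence $d$ satisfies (I) for $W$ exactly when $\mathbf 1-d$ satisfies (S) for $W^\perp$. Apply part 1, take the complement, and delete any samples at vertices of rate zero. ∎

#### 5.2.2. Recovery

The expansion of Section 4.2.2 holds unchanged, with convergence in $\ell^2(V\times\mathbb Z)$.

## 6. Critical Sampling and Reconstruction of FTVGS

The finite analogue is a direct consequence of classical matroid theory. We record it for comparison. Put $\rho(A)=\sum_f\operatorname{rank}\mathbf U_{\mathcal G}(A,\mathcal I_f)$ and $B=\rho(V)$.

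**Theorem 4.** *Nonnegative integers $c_v$ are the sample counts of an exact set if and only if $c(V)=B$ and $c(A)\le\rho(A)$ for all $A$.*

*Proof.* The evaluations at the vertices of $A$ span a space of dimension $\rho(A)$. Rado's theorem [20] states that finitely many sets of vectors have linearly independent representatives exactly when the union of any $r$ of them has rank at least $r$. Apply it to $c_v$ copies of the set of evaluations at each vertex $v$. ∎

## 7. Examples

### 7.1. A path with three vertices

Take $\mathbf u_1\propto(1,1,1)$ and $\mathbf u_2\propto(1,0,-1)$. Let $\mathcal F_1=[0,2]$, $\mathcal F_2=[1,2+\sqrt2]$ and $\mathcal F_3=\emptyset$. Then $B=3+\sqrt2$, and every pair of vertices has rank $B$. The rate vectors of exact sets are precisely the $d\ge0$ with

$$d_1+d_2+d_3=3+\sqrt2,\qquad d_1,d_3\le2+\sqrt2,\qquad d_2\le2 .$$

All three sensors can therefore work at the rate $B/3\approx1.47$. A scheme confined to $B_{\mathcal G}=2$ vertices needs a rate of at least $B/2\approx2.21$ at one of them.

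### 7.2. A signal and its derivative

Let $W(f)=\operatorname{span}\{(1,2\pi if)\}$ for $|f|<1/2$, and $W(f)=\{0\}$ otherwise. Here $\rho(\{1\})=\rho(\{2\})=B=1$. The set $\{1\}$ is regular and $\{2\}$ is not. Exact sets with rates $(1-s,s)$ exist precisely for $0\le s<1$. So the strictness clause in (S) cannot be omitted.

## 8. Conclusion

For JBL signals with finitely many bounded bands, the known density inequalities describe all rate vectors of stable unfiltered sampling. Every admissible allocation of the critical rate is attained without redundancy. For piecewise Lipschitz fields, the same holds except at allocations that make the inequality of a non-regular set tight, and these are impossible.

Our stability constants depend on $W$ and $d$, and are obtained by compactness. Explicit bounds and an efficient construction remain open.

## Appendix A. Proof of Lemma 3

We follow the induction of [8], including the averaging argument credited there to Nazarov, and keep track of uniformity. The argument applies equally to $E$ itself. The sets $\emptyset$ and $\mathbb T$ are trivial.

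*Short arcs.* Suppose that $E$ is an arc of length less than $1/4$, and let $\beta=|E_L|$. Let $\lambda_n$ be an integer nearest to $n/\beta$. Then $|\beta\lambda_n-n|\le1/8$. By Kadec's theorem [21], the balanced set $\{\lambda_n\}$ is exact, with lower bound $\sqrt\beta\,(\cos\frac\pi8-\sin\frac\pi8)$. This is uniform, since $\beta\to|E|$.

*Folding.* Fix $p\ge1$, and put $\mu(\theta)=\#\{f\in E:pf=\theta\}$. Define $\mu_L$ in the same way from $E_L$. The function $\mu$ jumps by $+1$ at $pa$ for each left endpoint $a$, and by $-1$ at $pb$ for each right endpoint $b$. The function $\mu_L$ has the same jumps at $Lpa$ and $Lpb$.

Coinciding jump points still coincide. For large $L$, distinct ones keep their cyclic order, and $\mu_L=\mu$ away from them. Hence $\{\mu_L\ge i\}=\{\mu\ge i\}_L$.

Apply (2) to $E_L$ with period $p$. By Vandermonde's determinant, the first $i$ coordinates have rank $\min(i,\mu_L(\theta))$. Only $2^p$ subspaces can occur. Lemma 2 therefore reduces the statement for $E$ to the statements for the sets $\{\mu\ge i\}$. The resulting rate is $p^{-1}\int\mu_L=|E_L|$.

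*One arc.* Choose $p$ so that the fractional part of $p|E|$ is less than $1/4$. Each level set is then trivial or a short arc.

*Several arcs.* Let $E$ consist of $n\ge2$ arcs $(a_r,b_r)$ with distinct endpoints. Put $\phi(p)=\sum_r\big(e(-pa_r)-e(-pb_r)\big)$.

The even trigonometric polynomial $|\phi|^2$ on $\mathbb Z$ has mean $2n\ge4$ and vanishes at $0$. A nonconstant real trigonometric polynomial exceeds its mean somewhere. So $|\phi(p)|>2$ for some $p\ge1$, which gives $|\hat\mu(1)|=|\phi(p)|/2\pi>1/\pi$.

A constant plus an indicator function has first Fourier coefficient of modulus at most $1/\pi$. Thus $\{\mu\ge i\}$ is nontrivial for at least two values of $i$. The nontrivial level sets have at most $n$ arcs in total, because the upward variation of $\mu$ is at most $n$. Each has fewer than $n$ arcs, and induction finishes the proof. ∎

## Appendix B. Proof of Lemma 4

### B.1. Subspaces and masks

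Let $\Sigma$ be a finite set of sites, each belonging to a vertex. We regard a vector in $\mathbb R^V$ as a function on sites, and a function on sites as a diagonal matrix. For $A\subseteq V$, the projection $\pi_A$ keeps the sites belonging to $A$. Write $\|\cdot\|_2$ for the Frobenius norm. For a matrix $K$ and a real function $g$, put

$$\nu(K)_v=\operatorname{tr}(\pi_vK),\qquad \mathcal E_K(g)=\tfrac12\sum_{x,y}(g(x)-g(y))^2|K(x,y)|^2 .$$

Let $U\subseteq\mathbb C^\Sigma$ have projection $P$ and orthonormal basis $q_1,\dots,q_r$. Its unit Plücker vector is $\omega=q_1\wedge\dots\wedge q_r$. The coordinates $\omega_T$, for $T\subseteq\Sigma$, are the maximal minors of the basis matrix. The numbers $|\omega_T|^2$ form the *determinantal law* of $U$ [13]. We need five standard facts.

**(F1)** Let $\hat H$ be the action of a matrix $H$ on wedge products by the Leibniz rule. Splitting $Hq_i=PHq_i+(1-P)Hq_i$ gives

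$$\hat H\omega=\operatorname{tr}(HP)\,\omega+\xi,\qquad \xi\perp\omega,\qquad\|\xi\|=\|(1-P)HP\|_2 .$$

In particular, under the determinantal law, $g(T)=\sum_{x\in T}g(x)$ has mean $\operatorname{tr}(gP)$ and variance $\|(1-P)gP\|_2^2=\mathcal E_P(g)$.

**(F2)** The *speed* of a Lipschitz path $U(z)$ is $\|(1-P)P'P\|_2=\|P'\|_2/\sqrt2$. Its *length* is the integral of the speed. Transporting an orthonormal basis by $Q'=[P',P]Q$ gives unit Plücker vectors with $\omega'\perp\omega$ and $\|\omega'\|$ equal to the speed.

For any nonvanishing Lipschitz choice $\xi(z)$ of Plücker vectors, the speed is therefore at most $\|\xi'\|/\|\xi\|$. If a basis matrix satisfies $Q'=HQ$, the speed equals $\|(1-P)HP\|_2$, by (F1).

**(F3)** For $h\in\mathbb R^V$, let $D_h=e^{h/2}$ and let $P^h$ project onto $D_hU$. For $|h|\le1$ we have $\|P^h-P\|=O(|h|)$. Since $(1-P^h)D_hP=0$ and $(1-P)D_h^{-1}P^h=0$,

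$$\|(1-P^h)D_hHD_h^{-1}P^h\|_2\le e^{|h|}\|(1-P)HP\|_2 .$$

So applying $D_h$ multiplies $\mathcal E_P(g)$ and squared lengths by at most $e^{2|h|}$.

**(F4)** Put $\varphi_U(h)=\log\sum_T|\omega_T|^2e^{h(T)}$. By (F1) for $D_hU$, its gradient is $\nu(P^h)$, and its second derivative in the direction $u$ is $\mathcal E_{P^h}(u)$.

**(F5)** A *mask* is a diagonal operator

$$(M\omega)_T=\omega_T\prod_{x\in T}\alpha_x\prod_{x\notin T}\beta_x,\qquad \alpha_x,\beta_x\ge0,\quad\alpha_x+\beta_x>0 .$$

A site is *taken* if $\beta_x=0$, *dropped* if $\alpha_x=0$, and *live* otherwise. Let $C$ and $\Omega$ be the sets of taken and live sites. With $D=\operatorname{diag}(\alpha_x/\beta_x)_{x\in\Omega}$, define

$$U^M=\mathbb C^C\oplus D\,\pi_\Omega(U\cap\ker\pi_C).$$

This operation preserves inclusions and does not increase their codimension.

Suppose that $M\omega\ne0$. Then $\omega_T\ne0$ for some $C\subseteq T\subseteq C\cup\Omega$. So $\pi_CU=\mathbb C^C$, and $\pi_{C\cup\Omega}$ is injective on $U$. Moreover, $M\omega$ is a Plücker vector of $U^M$. To see this, compute the minors in a basis whose first $|C|$ vectors restrict to the identity on $C$ and whose other vectors vanish on $C$.

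### B.2. Normalization and initial data

**Rescaling the vertices.** The function $\Phi(h)=\int\varphi_{W(f)}(h)\,df-\langle h,d\rangle$ is convex. It is unchanged by adding a constant to $h$, since $d(V)=B$.

Let $u$ be nonconstant, with coordinates $u_{(1)}\ge\dots\ge u_{(N)}$. Let $A_i$ consist of the first $i$ vertices in this order. The greedy algorithm for a basis of maximum weight, together with dominated convergence, gives

$$\lim_{t\to\infty}\frac{\Phi(tu)}t=\sum_{i<N}(u_{(i)}-u_{(i+1)})\big(\rho(A_i)-d(A_i)\big)>0 .$$

Hence $\Phi$ attains its minimum at some $h$. Replacing $W$ by $D_hW$ changes neither the hypotheses nor the exact sets. By (F4), we may thus assume that

$$\int P(f)_{vv}\,df=d_v\qquad(v\in V). \tag{3}$$

If $\emptyset\ne A\ne V$, then $\pi_AP(f)\pi_{A^c}$ is not zero almost everywhere. Otherwise (3) would give $d(A)=\rho(A)$. So for some $\ell$, the matrix

$$\Gamma\big((v,s),(v',t)\big)=\int P(f)_{vv'}\,e((s-t)f)\,df,\qquad 0\le s,t<\ell,$$

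has a nonzero entry between every such $A$ and its complement. By continuity, there are $\gamma,\eta>0$ such that

$$\|K-\Gamma\|_2\le\eta\quad\Longrightarrow\quad\mathcal E_K(u)\ge\gamma|u|^2\ \text{ for all }u\perp\mathbf 1. \tag{4}$$

Let $0=a_0<\dots<a_m=1$ include all breakpoints. From now on, implied constants depend only on $W,m,\ell,\gamma,\eta$.

**Paths.** Choose $\mathcal L$ so that all $a_j$ are recurrent, and let $L\in\mathcal L$ be large. Put $\Sigma=V\times\{0,\dots,L-1\}$. For $0<j<m$, let $\theta_j$ be the fractional part of $La_j$. Put $\theta_0=0$ and $\theta_m=1$. Then $\theta_j\to a_j$.

Call $q$ *singular* if $(q/L,(q+1)/L)$ contains some $a_j$. For $1\le j\le m$ and $z\in[0,1]$, define

$$U_j(z)=\bigoplus_qW\Big(\frac{z_q+q}L\Big)\otimes\chi_q .$$

Here $z_q=z$ for nonsingular $q$. For singular $q$, let $z_q$ be the point of $[\theta_{j-1},\theta_j]$ nearest to $z$. At the ends of the range of $z_q$, use limits from the inside.

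Then $U_j(\theta)=\widetilde W(\theta)$ on $(\theta_{j-1},\theta_j)$. Each of the $L$ orthogonal summands has speed $O(1/L)$, so $U_j$ has length $O(L^{-1/2})$. The nonsingular summands at $z=0$ form a subspace $U_0$, which lies in every $U_j(0)$ with codimension at most $mN$.

The projection $P_j$ onto $U_j(0)$ has $(s,t)$ block $L^{-1}\sum_qP_{j,q}\,e(q(s-t)/L)$. Here $P_{j,q}$ is a value or a one-sided limit of $P$ on the $q$th cell. Since $P$ has bounded variation, (3) and summation by parts give

$$\nu(P_j)=Ld+O(1),\qquad\|P_j(s,t)\|=O(1/|s-t|)\quad(s\ne t), \tag{5}$$

where distances are taken modulo $L$. The compression of $P_j$ to any $\ell$ consecutive instants tends to $\Gamma$.

**Windows.** Put $k_L=\lfloor L^{9/10}\rfloor$ and $t_i=i\lfloor L/k_L\rfloor$ for $0\le i<k_L$. The $i$th *window* is $I_i=V\times\{t_i,\dots,t_i+\ell-1\}$.

Let $\mathcal R$ be the set of powers of two between $\ell$ and $\lfloor L/k_L\rfloor/4$. Define, again modulo $L$,

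$$\psi_R(t)=\min\{1,(2-|t|/R)_+\},\qquad g_i(v,t)=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\psi_R(t-t_i).$$

The $g_i$ have disjoint supports, and $g_i=1$ on $I_i$.

Put $b(n,R)=\min(nR^{-1/2},R^{1/2})$ for $n\ge1$. Then

$$\|\psi_R(\cdot+n)-\psi_R\|=O(b(n,R)),\qquad\sum_Rb(n,R)=O(\sqrt n),\qquad\sum_nn^{-3/2}b(n,R)=O(1).$$

Together with (5), these give

$$\mathcal E_{P_j}(g_i)=O\Big(|\mathcal R|^{-2}\sum_nn^{-2}\Big(\sum_Rb(n,R)\Big)^2\Big)=O\Big(\frac1{|\mathcal R|}\Big)=O\Big(\frac1{\log L}\Big). \tag{6}$$

### B.3. Eliminating sites

A *state* consists of a mask $M$ and a family $\mathcal J$ of $k$ windows. We require that all sites of these windows are live, and that $M$ annihilates the Plücker vector of no $U_j(z)$.

In a state, let $P_j$ project onto $U_j(0)^M$, and let $P_0$ project onto $U_0^M$. By (F5), $P_j-P_0$ is a projection of rank at most $mN$. We track $\nu(P_1)$ and the quantities

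$$K=\frac1k\sum_{i\in\mathcal J}P_1|_{I_i\times I_i},\qquad\Psi=\frac1k\sum_{i\in\mathcal J}\sum_{j=1}^m\mathcal E_{P_j}(g_i),\qquad\Lambda=\sum_{j=1}^m\operatorname{length}(U_j^M)^2 .$$

**Lemma 5.** *There is $k_0$, independent of $L$, with the following property. Suppose that a state has $k\ge k_0$ windows, at most $k^{6/5}$ live sites, $\|K-\Gamma\|_2\le\eta/2$ and $\sqrt k\,\Lambda\le1$. Then there is a state with $k'=\lceil k^{4/5}\rceil$ windows, at most $\sqrt{k'}$ other live sites, the same vector $\nu(P_1)$, and*

$$\|K'-K\|_2=O(k^{-1/10}),\qquad\Psi'\le(1+O(k^{-1/20}))\Psi,\qquad\sqrt{k'}\,\Lambda'\le\sqrt k\,\Lambda .$$

*Proof.* Let $\omega_j(z)$ be the unit Plücker vectors of $U_j(z)^M$ given by (F2). Write $\omega_j=\omega_j(0)$.

*Step 1: a random experiment.* Choose a uniformly random subfamily $\mathcal J'$ of $k'$ windows. Call a live site *free* if it lies outside these windows. Independently, choose a hidden index $J$ uniformly from $\{1,\dots,m\}$. Then choose a hidden set $T$ with probability $|(\omega_J)_T|^2$.

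A *test* at a free site $x$ guesses whether $x\in T$. It reports success if the guess is right and a fresh fair coin shows heads. Otherwise it reports failure.

Given $T$, the probability of a report is the square of a mask entry. If the guess is "$x\in T$", the weights $(\alpha_x,\beta_x)$ are $(2^{-1/2},0)$ for success and $(2^{-1/2},1)$ for failure. For the other guess, the two weights are interchanged. So a success removes $x$ from the live sites, and a failure leaves it live.

A record $o$ of tests thus gives a product mask $M_o$. Given $\mathcal J'$ and $J=j$, its probability is $p_j(o)=\|M_o\omega_j\|^2$. Let $P_j^o$ be the projections for the mask $M_oM$. Given the record and $J=j$, the probability that $x\in T$ is $P^o_j(x,x)$, by (F1) and (F5).

When $n$ free sites remain, test the one that minimizes

$$\delta(x)=\sum_{j=1}^m(P^o_j-P^o_0)(x,x).$$

The terms are nonnegative, and their sum over all sites is at most $m^2N$. So $\delta(x)\le m^2N/n$. Make the guess that is more likely given the record. The success probability $q$ then lies in $[1/4,1/2]$.

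Stop when at most $\sqrt{k'}$ free sites remain. The expected number of tests at each value of $n$ is at most four, so the procedure stops almost surely.

*Step 2: the record reveals little about $J$.* Let $w_j$ be the conditional probability of $J=j$. It is a bounded martingale starting at $1/m$. The success probability given $J=j$ differs from $q$ by at most $\delta(x)/2$. By Bayes' rule, one test changes $w_j$ by at most $2\delta(x)$. Hence, at the end,

$$\mathbb E\,(w_j-1/m)^2\le16\sum_{n>\sqrt{k'}}(m^2N/n)^2=O(k^{-2/5}).$$

Let $G_0$ be the event that $|mw_j-1|\le k^{-1/10}$ for all $j$. It has probability $1-O(k^{-1/5})$. Given $\mathcal J'$, a record has probability $p(o)=m^{-1}\sum_jp_j(o)$, and $mw_j=p_j(o)/p(o)$. Therefore

$$p(o)\le(1+2k^{-1/10})\,p_j(o)\qquad\text{on }G_0,\text{ for every }j. \tag{7}$$

*Step 3: control of the tracked quantities.* Fix $\mathcal J'$. Sums over $o$ now run over terminal records. For each fixed $T$ these are disjoint events, so $\sum_oM_o^2\le1$.

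Let $H$ be Hermitian, and either diagonal or supported on the windows of $\mathcal J'$. These windows are never tested, so $\hat H$ commutes with every $M_o$. Apply $\sum_oM_o^2\le1$ to the vector $(\hat H-\operatorname{tr}HP_j)\omega_j$, and use (F1). We obtain

$$\sum_op_j(o)\Big[\|(1-P_j^o)HP_j^o\|_2^2+\big(\operatorname{tr}H(P_j^o-P_j)\big)^2\Big]\le\|(1-P_j)HP_j\|_2^2 . \tag{8}$$

Let $K^o$ and $\Psi^o$ be computed from the $P_j^o$ and $\mathcal J'$. We use (7) and (8) in three ways.

- Take $H=\pi_v$. Since $P_1$ is diagonal outside the live sites, the right side of (8) is at most $k^{6/5}$. Thus $\mathbb E\,\mathbf 1_{G_0}|\nu(P_1^o)-\nu(P_1)|^2=O(k^{6/5})$.
- Take $H$ to have the block $H_0/k'$ on each window of $\mathcal J'$, where $H_0$ runs through an orthonormal basis of Hermitian matrices. The right side of (8) is at most $1/k'$. Replacing $\mathcal J$ by the random family $\mathcal J'$ also causes a mean square error $O(1/k')$. Thus $\mathbb E\,\mathbf 1_{G_0}\|K^o-K\|_2^2=O(k^{-4/5})$.
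- Take $H=g_i$ and average over $\mathcal J'$. Thus $\mathbb E\,\mathbf 1_{G_0}\Psi^o\le(1+2k^{-1/10})\Psi$.

For the lengths, put $\lambda_j(o)=\int_0^1\|M_o\omega_j'(z)\|\,dz\,/\,\|M_o\omega_j\|$ when $p_j(o)>0$. Minkowski's inequality gives $\sum_op_j(o)\lambda_j(o)^2\le\operatorname{length}(U_j^M)^2$. By (7), $\mathbb E\,\mathbf 1_{G_0}\sum_j\lambda_j^2\le2\Lambda$.

By Markov's inequality, with probability $1-O(k^{-1/20})$ the event $G_0$ holds together with

$$|\nu(P_1^o)-\nu(P_1)|\le k^{7/10},\qquad\|K^o-K\|_2\le k^{-1/10},\qquad\sum_j\lambda_j^2\le k^{1/20}\Lambda .$$

Some outcome in this event also has $\Psi^o\le(1+O(k^{-1/20}))\Psi$. Fix that outcome.

For large $k$, each $\lambda_j$ is at most $1/2$. So $\|M_o\omega_j(z)\|\ge\frac12\|M_o\omega_j\|>0$ for all $z$, and $(M_oM,\mathcal J')$ is a state. By (F2), its path lengths are at most $2\lambda_j$.

*Step 4: restoring $\nu(P_1)$.* Let $U$ be the range of $P_1^o$. On the ball $\{h\perp\mathbf 1:|h|\le r\}$, with $r=3k^{-1/10}/\gamma$, consider

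$$F(h)=\varphi_U(h)-\langle h,\nu(P_1)\rangle .$$

We have $F(0)=0$ and $|\nabla F(0)|\le k^{7/10}$.

By (F3), the average window block of $(P_1^o)^h$ stays within $\eta$ of $\Gamma$ on this ball. Now use (F4), keep only the terms of $\mathcal E$ inside the windows, and use the convexity of $\mathcal E_K$ in $K$. By (4), the Hessian of $F$ on $\mathbf 1^\perp$ is at least $\gamma k'$.

On the boundary sphere, $F\ge-k^{7/10}r+\gamma k'r^2/2>0$. So $F$ has a minimum at an interior point $h$. The coordinates of $\nabla F$ sum to zero, because $P_1^o$ and $P_1$ have equal rank. Hence $\nu((P_1^o)^h)=\nu(P_1)$.

Apply $D_h$, which is the mask with $\alpha=e^{h/2}$ and $\beta=1$. By (F3), this changes $K^o$ by $O(k^{-1/10})$. It multiplies $\Psi^o$ and the squared lengths by at most $1+O(k^{-1/10})$. In particular $\Lambda'\le5k^{1/20}\Lambda$, which gives $\sqrt{k'}\Lambda'\le\sqrt k\Lambda$ for large $k$. ∎

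### B.4. Passing to a limit

Fix a large constant $k_*$, independent of $L$. Start from the identity mask and all $k_L$ windows. There are $NL\le k_L^{6/5}$ live sites. By Section B.2, we have $K\to\Gamma$, $\Psi\to0$ and $\sqrt{k_L}\Lambda\to0$ as $L\to\infty$.

Apply Lemma 5 as long as $k>k_*$. Each step at least halves $k$, so the sum of $k^{-1/20}$ over all steps is $O(k_*^{-1/20})$. Also, $N\ell k'+\sqrt{k'}\le(k')^{6/5}$. The hypotheses therefore persist if $k_*$ is large.

For each large $L$, we end in a state with $k_*^{4/5}\le k\le k_*$ windows and at most $\sqrt k$ other live sites. It satisfies

$$\nu(P_1)=Ld+O(1),\qquad\|K-\Gamma\|_2\le\eta/2,\qquad\Psi\to0,\qquad\Lambda\to0 . \tag{9}$$

Call a window *clean* if $g_i$ vanishes on all live sites outside it. The supports of the $g_i$ are disjoint, so at most $\sqrt k$ windows are not clean.

The number of live sites is bounded. Pass to a subsequence of $L$ along which the live sites can be identified with one set $\Omega$, respecting vertices, windows, positions within windows, and cleanness. Write

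$$U_j(z)^M=\mathbb C^C\oplus Y_j^L(z),\qquad Y_j^L(z)\subseteq\mathbb C^\Omega .$$

Along a further subsequence, each $Y_j^L(0)$ converges to a subspace $Y_j$. Since $\Lambda\to0$, we have $Y_j^L(z)\to Y_j$ uniformly in $z$. Let $\Pi_j$ project onto $Y_j$.

For a clean window,

$$\sum_{x\in I_i,\ y\in\Omega\setminus I_i}|P_j(x,y)|^2\le\mathcal E_{P_j}(g_i)\le k\Psi\to0 .$$

So each clean window splits off as a diagonal block of every $\Pi_j$. Since $\Pi_j-\Pi_1$ has rank at most $2mN$, these blocks are independent of $j$ for all but $2m^2N$ clean windows. Call the clean windows with this property *good*.

Let $\Omega_1$ be the union of the good windows, and put $\Omega_2=\Omega\setminus\Omega_1$. Then

$$Y_j=Y\oplus Z_j,\qquad Y\subseteq\mathbb C^{\Omega_1},\qquad Z_j\subseteq\mathbb C^{\Omega_2},\qquad|\Omega_2|=O(\sqrt k).$$

The projection $\Pi$ onto $Y$ is block diagonal over the good windows. For large $k_*$ there are at least $k/2$ of these blocks, and by (9) their average is within $\eta$ of $\Gamma$.

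Let $\emptyset\ne A\ne V$. The component of $\mathbf 1_A$ orthogonal to $\mathbf 1$ has squared norm at least $1/2$. By (4) and convexity, $\mathcal E_\Pi(\mathbf 1_A)\ge\gamma k/4$. The matrix $\Pi_A=\pi_A\Pi\pi_A$ has rank $\dim\pi_AY$ and eigenvalues in $[0,1]$. Hence

$$\dim\pi_AY-\operatorname{tr}\Pi_A\ \ge\ \operatorname{tr}(\Pi_A-\Pi_A^2)=\mathcal E_\Pi(\mathbf 1_A)\ \ge\ \gamma k/4 . \tag{10}$$

### B.5. Constructing the sampling set

**The sites of $\Omega_2$.** Consider the field equal to $\Delta(\theta)Z_j$ on $(\theta_{j-1},\theta_j)$. The sets $E_i$ of Lemma 2 are unions of these intervals, over index sets independent of $L$. Their endpoints are among the points $La_j$. Lemmas 2 and 3 give a balanced exact set $S^{(2)}$, with a lower bound independent of $L$.

Let $s_v$ be its total rate on the sites of vertex $v$. Then

$$0\le s_v\le|\Omega_2|,\qquad s(V)=\sum_j(\theta_j-\theta_{j-1})\dim Z_j .$$

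**The good windows.** Let $C_v$ be the set of taken sites of vertex $v$. The number of samples per period still needed at $v$ is

$$c_v=Ld_v-|C_v|-s_v .$$

By (2) and (F5),

$$LB=\int_0^1\dim\widetilde W(\theta)\,d\theta=|C|+\dim Y+s(V).$$

So $c(V)=\dim Y$. By (9), $c=\nu(\Pi)+O(\sqrt k)$ for large $L$. The implied constant does not depend on $k_*$. If $k_*$ was chosen large enough, (10) gives $c(A)\le\dim\pi_AY$ for every $A\subseteq V$.

We now use Edmonds's theorem [19]. For a monotone submodular function $r$ with $r(\emptyset)=0$, the polytope

$$\{c:\ c(A)\le r(A)\text{ for all }A,\ c(V)=r(V)\}$$

is the convex hull of the vectors of successive increments of $r$ along the orderings of $V$.

Take $r(A)=\dim\pi_AY$. Choosing independent coordinates vertex by vertex shows that each increment vector counts the sites of a set $T\subseteq\Omega_1$ for which $\pi_T:Y\to\mathbb C^T$ is bijective. So $c$ is a convex combination of the count vectors of such sets $T$.

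Partition $\mathbb Z$ into balanced sets whose rates are the weights in this combination. At each $n\in\mathbb Z$, sample the sites of the corresponding set $T$. This defines a balanced set $S^{(1)}$ with total rate $c_v$ on the sites of vertex $v$.

The signal space of the constant field $Y$ is $\ell^2(\mathbb Z;Y)$. So $S^{(1)}$ is exact for it, with a lower bound depending only on $Y$.

**Returning to $W$.** The set $S^{(1)}\cup S^{(2)}$ is exact for the field $Y\oplus\Delta(\theta)Z_j$, with a lower bound independent of $L$. Compare this with the field $\Delta(\theta)Y_j^L(\theta)$. In both, $j$ is determined by $\theta\in(\theta_{j-1},\theta_j)$.

On each window, $\Delta(\theta)$ is within $2\pi\ell/L$ of a scalar. Also, $Y_j^L(\theta)\to Y\oplus Z_j$ uniformly. Hence the projections onto the two signal spaces differ in norm by some $\epsilon_L\to0$.

Once $\epsilon_L<1$, orthogonal projection maps the first space isomorphically onto the second, and it moves unit vectors by at most $\epsilon_L$. Fix $L$ so large that $\epsilon_L$ is below the lower bound. Then $S^{(1)}\cup S^{(2)}$ is exact for $\Delta(\theta)Y_j^L(\theta)$. The constant diagonal factor $D$ in (F5) does not affect exactness, so this set is exact for $(\Delta\widetilde W/C)|_\Omega$.

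By (F5), the map $\pi_C$ is onto and $\pi_{C\cup\Omega}$ is injective on every $U_j(z)$. Both properties hold uniformly in $z$, by compactness of $[0,1]$. Apply Lemma 1 first to $\Omega$ in the field $\Delta\widetilde W/C$, and then to $C$ in the field $\Delta\widetilde W$. It follows that

$$(C\times\mathbb Z)\cup S^{(1)}\cup S^{(2)}$$

is exact for $\Delta\widetilde W$. Undoing the relabeling (2) gives a balanced exact set for $W$. Its rate at $v$ is $(|C_v|+c_v+s_v)/L=d_v$. ∎
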